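\documentclass{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bl}{\operatorname{bl}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sbb}{\mathsf{b}}

\title{Sharp uniform-in-time conditional propagation of chaos in firing-rate networks with stable cycles and equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy networks of firing-rate neurons can oscillate collectively or have several stable states. In these regimes the mean field limit need not approximate the network for all times. We construct an approximation that does, for the model of Touboul, Hermann and Faugeras with smooth sigmoids, constant inputs and constant nonzero noise. We assume that finitely many linearly stable equilibria and cycles attract a dense set of solutions of the reduced mean field equation, and that one of them attracts the solution under study. The coupling may be arbitrarily strong. We prove that the law at time $t$ of any $k$ of the $N$ neurons is within $Ck/N$, in total variation, of the law of $k$ independent mean field neurons subjected to a common random shift, with $C$ independent of $t\in[0,\infty)$. The shift is driven by a Markov process that diffuses along the cycles, with explicit coefficients, and jumps between attractors at exponentially small rates. The order $k/N$ cannot be improved in general. When the mean field solution tends to a cycle, we deduce that, after a bounded transient, the error of the uncorrected limit on $k$ neurons per population is exactly of order $\min(1,kt/N)$. In particular the uniform estimate originally stated for this model fails in its oscillatory regime.
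\end{abstract}

\begin{AMS}
60K35, 60F99, 60J60, 34C25, 92B20
\end{AMS}

\section*{Introduction}
A cortical column contains a large but finite number of noisy neurons, and the rhythms or persistent states that it produces last for many membrane time constants. Mean field models in the tradition of Wilson and Cowan~\cite{WC} replace such an assembly by a few differential equations, whose stable equilibria and cycles are read as regimes of activity. This reading concerns long times. It therefore calls for a comparison with the finite network that does not deteriorate as time grows.

Touboul, Hermann and Faugeras~\cite{THF} addressed this question for firing-rate neurons with linear intrinsic dynamics. They reduced the mean field limit to ordinary differential equations and showed that noise can create or destroy oscillations. Their main theorem, based on the coupling method~\cite{Sznitman}, bounds the distance between a neuron and its limit by $C(T)/\sqrt N$ on $[0,T]$. It also asserts a bound $C/\sqrt N$ at each time, with $C$ independent of time. The proof of this second bound requires weak coupling (see section~\ref{ssec:example}), and a restriction of this kind appears in the later work~\cite{Touboul}. Weak coupling rules out the oscillations and the bistability that motivate the model.

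Quantitative propagation of chaos has since been much refined. Lacker~\cite{Lacker} found that on bounded time intervals the optimal distance in total variation between $k$ particles and their limit is of order $k/N$. This rate is known to hold uniformly in time under convexity or weak interaction assumptions, see Lacker and Le Flem~\cite{LLF} and Arnese and Lacker~\cite{AL}. In these settings the limit has a single attracting equilibrium. Beyond them, Delarue and Tse~\cite{DT} obtained a uniform weak error of order $1/N$ for the synchronized Kuramoto model, for observables that are invariant under rotation and hence do not see the collective phase.

Other works describe how the limit breaks down. The collective phase diffuses on the time scale $N$. This was proved by Bertini, Giacomin and Poquet~\cite{BGP} for rotators, and by Lu\c{c}on and Poquet~\cite{LP} for limit cycles of linearly coupled diffusions in a slow-fast regime. The latter result is the closest to ours: it gives convergence in law of the phase up to times $O(N)$, without a rate. Near a stable equilibrium, approximation and confinement results hold for exponentially long times (Monmarch\'e~\cite{Monmarche}, Chan-Ashing and Cormier~\cite{CC}). For gradient systems on the circle, modulo rotations, Banerjee~\cite{Banerjee} identified the exponential time at which the approximation fails. Finally, for mean field Gibbs measures with several phases, product laws have to be replaced by mixtures of product laws~\cite{BAZ,JKL}.

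In the present article we obtain, for the network of~\cite{THF}, a single estimate that has the optimal order $k/N$, holds at all times, and covers every bounded observable of $k$ neurons. Inputs and noise are constant, and the mean field dynamics is assumed to be governed by finitely many linearly stable equilibria and cycles. No smallness, symmetry or gradient structure is required. The approximating neurons are independent conditionally on a Markov process living on the attractors. To our knowledge, no estimate of this kind was available for a mean field system with a limit cycle.

The proof rests on a decomposition of each potential into a collective variable and an Ornstein--Uhlenbeck process. We measure their dependence by resampling neurons, in the spirit of the Glauber calculus of~\cite{Duerinckx,BD}. The point here is to resample the \emph{present} value of a neuron, which alters only its recent past, so that the neutral direction of a cycle does no harm. We combine this with isochrons, used as in~\cite{GPS,LP}, with perturbed test functions~\cite{PSV}, and with regeneration by splitting~\cite{AN,Nummelin}. The reduction of metastable motion to a finite chain goes back to Freidlin and Wentzell~\cite{FW}; see Berglund~\cite{Berglund} for a time-uniform version for small-noise chains.

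Section~\ref{sec:model} presents the model and the theorem. Section~\ref{sec:influence} estimates the influence of individual neurons, and section~\ref{sec:motion} describes the motion of the collective variable. In section~\ref{sec:back} we complete the proof, determine the error of the classical limit and show that the rate is optimal. The scope of the results is discussed in section~\ref{sec:discussion}.

\section{Model and corrected mean field description}\label{sec:model}
The network has $N$ neurons in $P$ populations. Neuron $i$ belongs to population $p(i)$, and the proportions $N_\alpha/N$ are bounded away from zero. For $p(i)=\alpha$,
\begin{equation}\label{eq:net}
dV^i_t=\Big(-\frac{V^i_t}{\tau_\alpha}+I_\alpha+\sum_{\beta=1}^P\frac{J_{\alpha\beta}}{N_\beta}\sum_{j:\,p(j)=\beta}S_\beta(V^j_t)\Big)dt+\lambda_\alpha\,dB^i_t .
\end{equation}
Here $\tau_\alpha>0$, $\lambda_\alpha>0$, $I_\alpha$ and $J_{\alpha\beta}$ are constants, the $B^i$ are independent Brownian motions, and the functions $S_\beta:\R\to[0,1]$ have bounded derivatives of all orders. The initial conditions are chaotic: they are independent of each other and of the noise, and square integrable, with a law depending only on the population. The mean field neurons are the independent processes given by $\bar V^i_0=V^i_0$ and
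\begin{equation}\label{eq:mf}
d\bar V^i_t=\Big(-\frac{\bar V^i_t}{\tau_\alpha}+I_\alpha+\sum_{\beta=1}^P\frac{J_{\alpha\beta}}{N_\beta}\sum_{j:\,p(j)=\beta}\E S_\beta(\bar V^j_t)\Big)dt+\lambda_\alpha\,dB^i_t .
\end{equation}
Their laws do not depend on $N$. We denote by $\mu(t)\in\R^P$ the vector of their means.

Let $\tau=\max_\alpha\tau_\alpha$, $\Lambda=\mathrm{diag}(1/\tau_\alpha)$, $\sigma_\alpha^2=\tau_\alpha\lambda_\alpha^2/2$ and $\sigma_\alpha(t)^2=\sigma_\alpha^2(1-e^{-2t/\tau_\alpha})$. Let $J_\beta$ be the $\beta$th column of $J$. Let $U^\beta$ be the stationary Ornstein--Uhlenbeck process with generator $\mathcal L_\beta=\frac12\lambda_\beta^2\partial_z^2-\tau_\beta^{-1}z\partial_z$, whose variance is $\sigma_\beta^2$. The reduced mean field equation of~\cite{THF} is $\dot x=F(x)$, where
\[
F(x)=-\Lambda x+I+\sum_\beta J_\beta f_\beta(x_\beta),\qquad f_\beta(y)=\E S_\beta(y+U^\beta_0).
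\]
We write $\phi_t$ for its flow and make two assumptions.
\begin{itemize}
\item[(H1)] The field $F$ has linearly stable equilibria or cycles $A_1,\dots,A_m$ whose basins of attraction have a dense union in $\R^P$.
\item[(H2)] $\dist(\mu(t),A_1)\to0$ as $t\to\infty$.
\end{itemize}
Linear stability means that the eigenvalues have negative real parts, or that the nontrivial Floquet multipliers lie in the open unit disc. Assumption (H1) holds whenever every trajectory tends to one of finitely many hyperbolic equilibria or cycles, because the stable manifolds of the unstable ones have measure zero. It therefore covers all Morse--Smale regimes. For Gaussian initial laws with variances $\sigma_\alpha^2$, (H2) says that $\mu(0)$ lies in the basin of $A_1$.

Let $\gamma_l$ be a solution of $\dot x=F(x)$ that parametrizes $A_l$. By lemma~\ref{lem:iso} below, the time origin on $A_1$ can be chosen so that $\mu(t)-\gamma_1(t)\to0$. We use the following classical facts~\cite{Guck,HPS}. On each compact subset of the basin of $A_l$, the Jacobian $\nabla\phi_t$ is bounded uniformly in $t\ge0$, and $\dist(\phi_tx,A_l)\le Ce^{-ct}\dist(x,A_l)$. If $A_l$ is a cycle of period $T_l$, its basin carries a smooth asymptotic phase $\theta$, with values in $\R/T_l\mathbb Z$, such that $\theta(\gamma_l(s))=s$ and $F\cdot\nabla\theta=1$.

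For such a cycle, put $\eta_\beta(x,z)=J_\beta\,(S_\beta(x_\beta+z)-f_\beta(x_\beta))$ and $h_\beta=\nabla\theta\cdot\eta_\beta$, and define
\begin{equation}\label{eq:coeff}
\begin{aligned}
\sd(x)&=\sum_\beta\frac N{N_\beta}\int_0^\infty\E\big[h_\beta(x,U^\beta_0)\,h_\beta(\phi_rx,U^\beta_r)\big]\,dr,\\
\sbb(x)&=\sum_\beta\frac N{N_\beta}\int_0^\infty\E\big[\eta_\beta(x,U^\beta_0)\cdot\nabla_x\{h_\beta(\phi_rx,U^\beta_r)\}\big]\,dr .
\end{aligned}
\end{equation}
The integrands are covariances that decay exponentially. Let $D_l$ and $b_l$ be the averages of $\sd\circ\gamma_l$ and $\sbb\circ\gamma_l$ over one period.

Given a Markov generator $Q=(q_{lj})$ on $\{1,\dots,m\}$, we define a process $Y_t=\gamma_{L_t}(\vartheta_t)$ independent of the $\bar V^i$. The chain $L$ has generator $Q$, and $(L_0,\vartheta_0)=(1,0)$. While $L_t=l$ and $A_l$ is a cycle,
\[
d\vartheta_t=(1+b_l/N)\,dt+\sqrt{2D_l/N}\,dW_t ,
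\]
where $W$ is a Brownian motion independent of $L$. At each jump to a cycle the phase is drawn afresh, uniformly. At an equilibrium the phase plays no role. The \emph{corrected mean field neurons} are
\[
\hat V^i_t=\bar V^i_t+\Delta^{p(i)}_t,\qquad \Delta_t=Y_t-\gamma_1(t)\in\R^P .
\]
They are independent conditionally on $Y$. For a set $K$ of neurons we write $V^K_t=(V^i_t)_{i\in K}$, and $\dtv$ denotes the total variation distance between the laws of two random vectors.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}. There are constants $c,C>0$ and, for every large enough $N$, a generator $Q$ that does not depend on the initial laws, such that:
\begin{itemize}
\item[(i)] For every set $K$ of neurons,
\[
\sup_{t\ge0}\ \dtv\big(V^K_t,\hat V^K_t\big)\le C\,\frac{|K|}N .
\]
\item[(ii)] For every neuron $i$,
\[
\sup_{t\ge0}\ \Big|\,\E|V^i_t-\bar V^i_t|^2-\E|\Delta^{p(i)}_t|^2\Big|\le\frac CN .
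\]
\item[(iii)] $D_l\ge c$ for each cycle, and $e^{-CN}\le q_{lj}\le e^{-cN}$ for $l\ne j$.
\end{itemize}
\end{theorem}

When $m=1$ there are no jumps and the approximation is fully explicit. If moreover $A_1$ is an equilibrium, then $\Delta=0$. In that case (ii) gives the uniform bound $C/\sqrt N$ of~\cite{THF} at any coupling strength, and (i) upgrades it to the order $k/N$ in total variation. The main content of the theorem is that this order survives in the presence of cycles and of several attractors.

\section{The influence of individual neurons}\label{sec:influence}
For $p(i)=\alpha$, let
\[
Z^i_t=e^{-t/\tau_\alpha}V^i_0+\lambda_\alpha\int_0^te^{-(t-s)/\tau_\alpha}dB^i_s .
\]
These processes are independent. Since the intrinsic dynamics is linear, $V^i_t=X^{p(i)}_t+Z^i_t$ and $\bar V^i_t=\bar x^{p(i)}_t+Z^i_t$, where $X_0=\bar x_0=0\in\R^P$ and
\begin{equation}\label{eq:X}
\dot X_t=F_t(X_t)+\xi_t(X_t),\qquad \dot{\bar x}_t=F_t(\bar x_t).
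\end{equation}
Here, writing $\beta=p(i)$,
\begin{gather*}
F_t(x)=-\Lambda x+I+\sum_i\frac{J_\beta}{N_\beta}\E S_\beta(x_\beta+Z^i_t),\qquad
\xi_t(x)=\frac1N\sum_i\eta^i_t(x,Z^i_t),\\
\eta^i_t(x,z)=\frac N{N_\beta}J_\beta\big(S_\beta(x_\beta+z)-\E S_\beta(x_\beta+Z^i_t)\big).
\end{gather*}
We call $X$ the \emph{collective variable} and denote by $\phi_{s,t}$ the flow of $F_t$. Because the sigmoids are bounded, $X$ and $\bar x$ stay in a fixed compact box $\BB$, and $|X_t|\le C(t\wedge1)$. The same holds for all the modifications of $X$ considered below. For vector fields, $\|\cdot\|$ is the norm of $C^2(\BB)$.

We shall have to restart the network from deterministic configurations, so we allow more general initial data. Fix an attractor $A=A_l$, with parametrization $\gamma$, a compact neighborhood $\cK_0$ of $A$ in its basin, and numbers $M,t_0$. Initial data are \emph{admissible} if the $V^i_0$ are independent and
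\[
\frac1N\sum_i|\E V^i_0|\le M,\qquad \max_i\operatorname{Var}V^i_0\le M,\qquad \bar x_t\in\cK_0\ \text{ for }t\ge t_0 .
\]
For such data $\|F_t-F\|_{C^r(\R^P)}\le C_re^{-t/\tau}$ for every $r$. The data of theorem~\ref{thm:main} are admissible for $A_1$, since $\bar x_t=\mu(t)-e^{-\Lambda t}\mu(0)$.

Until the end of section~\ref{ssec:phase} the data are admissible, and constants depend only on the network parameters, $\cK_0$, $M$ and $t_0$. Throughout the article $N$ is large. A quantity is \emph{negligible} if it is $O(N^{-q})$ for every $q$, uniformly over times at most $N^3$.

\subsection{The collective variable stays near the attractor}
We first need isochrons for the nonautonomous flow. The following lemma is proved in appendix~\ref{app:iso}.

\begin{lemma}\label{lem:iso}
After increasing $t_0$, there are $\delta>0$ and open sets $\cD_s$ with $\phi_{s,t}(\cD_s)\subset\cD_t$, contained for $s\ge t_0$ in a fixed compact subset of the basin, such that:
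\begin{itemize}
\item[(a)] If $\dot y=F_s(y)+w(s)$, $y_0=0$ and $|w|\le\delta$ on $[0,t]$, then $y_t\in\cD_t$ and $\dist(y_t,A)\le Ce^{-ct}+C\sup_{[0,t]}|w|$.
\item[(b)] There are phase maps $\theta_s$ on $\cD_s$, equal to $0$ if $A$ is an equilibrium, with $\theta_t\circ\phi_{s,t}=\theta_s$. Each derivative of $\theta_s$ and of $\phi_{s,t}$ is bounded on $\cD_s$, uniformly in $s\le t$. For every $r$, the map $\rho_{s,t}=\phi_{s,t}-\gamma(t+\theta_s)$ satisfies $\|\rho_{s,t}\|_{C^r(\cD_s)}\le C_re^{-c_r(t-s)}$.
\item[(c)] If $A$ is a cycle, then $\|\theta_s+s-\theta\|_{C^r(\cD_s)}\le C_re^{-s/\tau}$ for $s\ge t_0$.
\end{itemize}
\end{lemma}

The next lemma shows that part (a) applies to $X$ with overwhelming probability.

\begin{lemma}\label{lem:conc}
For all $q\ge1$, $\varepsilon>0$ and $t\ge0$,
\[
\E\|\xi_t\|^q\le C_qN^{-q/2},\qquad \Pro\Big(\sup_{s\le t}\|\xi_s\|>\varepsilon\Big)\le C_\varepsilon(1+t)e^{-c_\varepsilon N}.
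\]
\end{lemma}
\begin{proof}
At fixed $(t,x)$, the field $\xi_t(x)$ and its derivatives are averages of independent, bounded, centered variables. Hoeffding's inequality and Sobolev's embedding give the first bound. For the second, let $o_i=1\wedge\sup_{s\le r\le s+h}|Z^i_r-Z^i_s|$ with $h\le1$. These variables are independent, and $N^{-1}\sum_i\E o_i\le C\sqrt h$. For $r\in[s,s+h]$ we have $\|\xi_r-\xi_s\|\le CN^{-1}\sum_i(o_i+\E o_i)$. Since $\xi_s$ is also bounded in $C^3$, it suffices to apply Hoeffding's inequality to $\sum_io_i$ and to $\xi$ and its derivatives on a space-time grid whose mesh depends only on $\varepsilon$.
\end{proof}

\subsection{Resampling a neuron barely moves the collective variable}
We start with a deterministic estimate.

\begin{lemma}\label{lem:sens}
Let $\xi^u_s$ be vector fields depending smoothly on parameters $u=(u_i)$, with $\partial_i\partial_j\xi^u_s=0$ for $i\ne j$. Let $y^u$ solve $\dot y=F_s(y)+\xi^u_s(y)$, $y_0=0$. Assume that $y^u_s\in\BB$ and $\|\xi^u_s\|\le\delta$ for $s\le t$. There is a constant $C_1\ge1$ such that, with
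\[
e_i(t)=\int_0^t\|\partial_i\xi^u_s\|\exp\Big(C_1\int_s^t\|\xi^u_r\|dr\Big)ds,
\]
we have $|\partial_iy^u_t|\le Ce_i(t)$ and, for $i\ne j$, $|\partial_i\partial_jy^u_t|\le Ce_i(t)e_j(t)$.
\end{lemma}
\begin{proof}
Differentiating $s\mapsto\phi_{s,t}(y_s)$ gives Alekseev's formula
\[
y_t=\bar x_t+\int_0^t\nabla\phi_{s,t}(y_s)\,\xi^u_s(y_s)\,ds .
\]
By lemma~\ref{lem:iso}, the derivatives of $\phi_{s,t}$ at $y_s$ are bounded. Hence
\[
|\partial_iy_t|\le C_1\int_0^t\big(\|\partial_i\xi^u_s\|+\|\xi^u_s\|\,|\partial_iy_s|\big)ds,
\]
and Gronwall's lemma gives the first bound. A second differentiation yields
\[
|\partial_i\partial_jy_t|\le C\int_0^t\big(\|\partial_i\xi^u_s\|e_j+\|\partial_j\xi^u_s\|e_i+\|\xi^u_s\|e_ie_j\big)ds+C_1\int_0^t\|\xi^u_s\|\,|\partial_i\partial_jy_s|\,ds .
\]
Since $(e_ie_j)'=\|\partial_i\xi^u\|e_j+\|\partial_j\xi^u\|e_i+2C_1\|\xi^u\|e_ie_j$, the function $Ce_ie_j$ is a supersolution of this inequality.
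\end{proof}

We reduce $\delta$ so that $C_1\delta\le1/(2\tau)$ and set
\[
\Omega_0=\Big\{\sup_{s\le N^3}\|\xi_s\|\le\frac\delta4,\quad\int_0^{N^{1/4}}\|\xi_s\|\,ds\le1\Big\}.
\]
By lemma~\ref{lem:conc}, $\Pro(\Omega_0^c)$ is negligible. Functions defined on $\cD_t$ are extended by zero.

Fix $t\in(0,N^3]$. Gaussian regression on the value at time $t$ gives, for $s\le t$ and $p(i)=\alpha$,
\begin{equation}\label{eq:bridge}
Z^i_s=e^{-s/\tau_\alpha}V^i_0+a_\alpha(s)\zeta_i+\tilde Z^i_s,\qquad a_\alpha(s)=e^{-(t-s)/\tau_\alpha}\frac{\sigma_\alpha(s)^2}{\sigma_\alpha(t)} .
\end{equation}
Here $\zeta_i$ is standard Gaussian, $\tilde Z^i_t=0$, and $V^i_0$, $\zeta_i$, $\tilde Z^i$ are independent. Note that $a_\alpha(s)\le C\sqrt{t\wedge1}\,e^{-(t-s)/\tau}$ and $\sigma_\alpha(t)\ge c\sqrt{t\wedge1}$.

Let $(V^{*i}_0,\zeta^*_i)_i$ be a copy of $(V^i_0,\zeta_i)_i$, independent of everything else, and put $Z^{*i}_t=e^{-t/\tau_\alpha}V^{*i}_0+\sigma_\alpha(t)\zeta^*_i$. To \emph{resample} neuron $i$ means to replace $\zeta_i$ by $\zeta^*_i$ in~\eqref{eq:bridge} and, only if $t\le N^{1/4}$, also $V^i_0$ by $V^{*i}_0$. The new path $\check Z^i$ has the law of $Z^i$. Its final value equals $Z^{*i}_t$ if $t\le N^{1/4}$, and otherwise differs from it by a negligible amount in $L^2$. Let $X^{(i)}$ and $X^{(ij)}$ be the collective variables after resampling $i$, respectively $i$ and $j$.

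Interpolate linearly, with parameters $u_i,u_j\in[0,1]$, between the old and the new contributions of these two neurons to $\xi$. Then $\|\xi^u_s\|\le\|\xi_s\|+C/N$, and on $\Omega_0$ lemma~\ref{lem:sens} applies with
\[
\|\partial_i\xi^u_s\|\le\frac CN\Big(e^{-(t-s)/\tau}|\zeta_i-\zeta^*_i|+\mathbf 1_{t\le N^{1/4}}\big(1\wedge e^{-s/\tau}|V^i_0-V^{*i}_0|\big)\Big).
\]
The exponential factor in $e_i(t)$ is at most $e^{(t-s)/(2\tau)}$, and it is bounded if $t\le N^{1/4}$. Therefore, on $\Omega_0$,
\begin{equation}\label{eq:infl}
y^u_t\in\cD_t,\qquad|\partial_iy^u_t|\le\frac{Cw_i}N,\qquad|\partial_i\partial_jy^u_t|\le\frac{Cw_iw_j}{N^2},
\end{equation}
where $w_i=|\zeta_i-\zeta^*_i|+\log(e+|V^i_0-V^{*i}_0|)$ has bounded moments of all orders.

We turn this into a bound on correlations. Let $\omega_i(z)=\log(e+|z-\E Z^i_t|)$. For a function $\psi(x,z)$ on $\cD_t\times\R$, write $|\psi|_*(x)=\sup_z|\psi(x,z)|/\omega_i(z)$ and $\|\psi\|_*=\sup_x|\psi|_*(x)$. For a function $\Psi(x,z,z')$ we use the weight $\omega_i(z)\omega_j(z')$. The symbol $\nabla$ refers to the variable $x$.

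\begin{lemma}\label{lem:decor}
Let $i\ne j$. Suppose that $\psi$ and $\Psi$ are smooth, and that $\E\psi(x,Z^i_t)$, $\E\Psi(x,Z^i_t,z')$ and $\E\Psi(x,z,Z^j_t)$ vanish identically. Suppose that $\psi$, $\Psi$ and their first derivatives in $z,z'$ have norms $\|\cdot\|_*$ bounded by a fixed power of $N$. Then, up to negligible terms,
\begin{align}
|\E\psi(X_t,Z^i_t)|&\le CN^{-1}\|\nabla\psi\|_*,\label{eq:d1}\\
|\E\psi(X_t,Z^i_t)|&\le CN^{-1}\big\||\nabla\psi|_*(X_t)\big\|_{L^2}+CN^{-2}\|\nabla^2\psi\|_*,\label{eq:d1b}\\
|\E\Psi(X_t,Z^i_t,Z^j_t)|&\le CN^{-2}\big(\|\nabla\Psi\|_*+\|\nabla^2\Psi\|_*\big).\label{eq:d2}
\end{align}
\end{lemma}
\begin{proof}
Resampling preserves laws, so $\E\psi(X_t,Z^i_t)=\E\psi(X^{(i)}_t,\check Z^i_t)$. By independence $\E\psi(X_t,Z^{*i}_t)=0$, hence $\E\psi(X_t,\check Z^i_t)$ is negligible. We subtract this term and discard $\Omega_0^c$. By~\eqref{eq:infl}, the points $X_t$ and $X^{(i)}_t$ are joined in $\cD_t$ by a path of length at most $Cw_i/N$. Along this path $|\nabla\psi|_*$ is bounded both by $\|\nabla\psi\|_*$ and by $|\nabla\psi|_*(X_t)+Cw_i\|\nabla^2\psi\|_*/N$. All moments of $w_i$ and $\omega_i(\check Z^i_t)$ are bounded, so \eqref{eq:d1} and~\eqref{eq:d1b} follow from the Cauchy--Schwarz inequality.

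Similarly, put $\check\Psi(x)=\Psi(x,\check Z^i_t,\check Z^j_t)$. Up to a negligible term, the expectation in~\eqref{eq:d2} equals
\[
\E\big[\check\Psi(X^{(ij)}_t)-\check\Psi(X^{(i)}_t)-\check\Psi(X^{(j)}_t)+\check\Psi(X_t)\big].
\]
Indeed, in each of the last three terms one of $Z^{*i}_t,Z^{*j}_t$ is independent of the other two arguments. On $\Omega_0$ the bracket is the integral of $\partial_i\partial_j[\check\Psi(y^u_t)]$ over $[0,1]^2$, and~\eqref{eq:infl} concludes.
\end{proof}

\subsection{A group of neurons decouples from the collective variable}
To obtain the right dependence on $k$, we treat $k$ neurons at once by a Gaussian change of variables. The Poincar\'e, Pinsker and Efron--Stein inequalities used here can be found in~\cite{BLM}.

\begin{proposition}\label{prop:dec}
For $0<t\le N^3$ and $|K|=k$,
\[
\dtv\big(V^K_t,\ (X^{p(i)}_t+Z^{*i}_t)_{i\in K}\big)\le Ck/N .
\]
\end{proposition}
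\begin{proof}
We may assume that $k\le c_0N$, with $c_0$ so small that the neurons of $K$ contribute at most $\delta/4$ to $\|\xi_s\|$, whatever their paths. Let $\Omega_K\supset\Omega_0$ be the event that the contribution of the other neurons has norm at most $\delta/2$ on $[0,t]$. We condition on all the variables of~\eqref{eq:bridge} except $\zeta=(\zeta_i)_{i\in K}$. This determines whether $\Omega_K$ occurs. On $\Omega_K$, lemma~\ref{lem:sens} with $u=\zeta$ gives $|\partial_{\zeta_i}X_t|\le C\sqrt{t\wedge1}/N$ for \emph{every} $\zeta\in\R^k$.

Let $\mathbf x(\zeta)=(X^{p(i)}_t/\sigma_{p(i)}(t))_{i\in K}$ and $\mathbf y=\mathbf x-\E_\zeta\mathbf x$. The Jacobian matrix $H$ of $\mathbf y$ has entries $O(1/N)$. Its Hilbert--Schmidt norm is thus at most $\epsilon=Ck/N$, and we may assume that $\epsilon\le1/2$. The Gaussian Poincar\'e inequality gives $\E_\zeta|\mathbf y|^2\le\epsilon^2$. The map $\zeta\mapsto\zeta+\mathbf y(\zeta)$ is a diffeomorphism, and the relative entropy of $\zeta+\mathbf y(\zeta)$ with respect to the standard Gaussian law is
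\begin{multline*}
\E_\zeta\big[\tfrac12|\mathbf y|^2+\zeta\cdot\mathbf y-\log\det(\mathrm{Id}+H)\big]\\
=\E_\zeta\big[\tfrac12|\mathbf y|^2+\operatorname{tr}H-\log\det(\mathrm{Id}+H)\big]\le\tfrac32\epsilon^2 .
\end{multline*}
We integrated by parts and used $|\operatorname{tr}H^n|\le\epsilon^n$ for $n\ge2$. By Pinsker's inequality, $\zeta+\mathbf x(\zeta)$ is within $\epsilon$ of $\zeta^*+\E_\zeta\mathbf x$ in total variation. Translating a standard Gaussian vector by $v$ costs at most $|v|$ in total variation, so $\zeta^*+\E_\zeta\mathbf x$ is in turn within $\epsilon$ of $\zeta^*+\mathbf x(\zeta)$. Removing the conditioning, $V^K_t$ is within $Ck/N$ of
\begin{equation}\label{eq:half}
\big(X^{p(i)}_t+e^{-t/\tau_{p(i)}}V^i_0+\sigma_{p(i)}(t)\zeta^*_i\big)_{i\in K}.
\end{equation}

If $t>N^{1/4}$, replacing the middle term by $e^{-t/\tau_{p(i)}}V^{*i}_0$ has a negligible cost, and we are done. If $t\le N^{1/4}$, let $X^*$ be the collective variable obtained by replacing $V^i_0$ by $V^{*i}_0$ for all $i\in K$. The argument for~\eqref{eq:infl} shows that, on $\Omega_0$, a single such replacement moves $X_t$ by at most $C(t\wedge1)w_i/N$. Off $\Omega_0$ we use $|X_t|\le C(t\wedge1)$. The Efron--Stein inequality then gives $\E|X_t-X^*_t|^2\le Ck(t\wedge1)^2/N^2$. Replacing $X_t$ by $X^*_t$ in~\eqref{eq:half} therefore costs at most $C\sqrt{k/(t\wedge1)}\;\E|X_t-X^*_t|\le Ck/N$. The resulting vector has the required law, because $X^*_t$ is distributed as $X_t$ and is independent of $(V^K_0,\zeta^*)$.
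\end{proof}

\section{Noise-induced motion on the attractors}\label{sec:motion}
Proposition~\ref{prop:dec} reduces the problem to the law of $X_t$, tested against functions that vary on the scale $k^{-1/2}$. We first determine this law up to time $N^3$, and then describe the transitions that occur on longer scales.

\subsection{The noise makes the phase diffuse}\label{ssec:phase}
If $A=A_l$ is a cycle we write $b=b_l$ and $D=D_l$.

\begin{lemma}\label{lem:D}
For a cycle, $D$ is bounded below by a positive constant.
\end{lemma}
\begin{proof}
The function $g_\beta(s,z)=\int_0^\infty\E[h_\beta(\gamma(s+r),U^\beta_r)\,|\,U^\beta_0=z]\,dr$ is periodic in $s$, centered in $z$, and solves $(\partial_s+\mathcal L_\beta)g_\beta=-h_\beta(\gamma(s),z)$. Multiply by $g_\beta$ and take the average $\langle\cdot\rangle$ over one period and over the law of $U^\beta_0$. This gives
\[
D=\sum_\beta\frac N{N_\beta}\,\frac{\lambda_\beta^2}2\,\big\langle(\partial_zg_\beta)^2\big\rangle .
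\]
The averages do not depend on $N$. If they all vanished, every $g_\beta$ and hence every $h_\beta(\gamma(s),\cdot)$ would vanish. With $n(s)=\nabla\theta(\gamma(s))$, differentiation in $z$ would give $(n(s)\cdot J_\beta)S'_\beta\equiv0$, and so $(n(s)\cdot J_\beta)f'_\beta\equiv0$. The adjoint equation $\dot n=-\nabla F(\gamma)^{\top}n$ would then reduce to $\dot n=\Lambda n$. This is impossible, since $n$ is periodic and $n\cdot\dot\gamma=1$.
\end{proof}

Let $\Theta_t=bt/N+\sqrt{2D/N}\,W_t$ for a cycle, and $\Theta_t=0$ for an equilibrium. Let $\bar\theta=\theta_0(0)$, and recall that $\rho_{0,t}(0)=\bar x_t-\gamma(t+\bar\theta)$.

\begin{proposition}\label{prop:phase}
Let $0<t\le N^3$ and $1\le k\le N$. Let $G:\R^P\to\R$ be smooth, with $\|\nabla^jG\|_\infty\le(k/(t\wedge1))^{j/2}$ for $0\le j\le4$. Then
\[
\Big|\E G(X_t)-\E G\big(\gamma(t+\bar\theta+\Theta_t)+\rho_{0,t}(0)\big)\Big|\le Ck/N .
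\]
\end{proposition}
\begin{proof}
Let $\mathcal T=\partial_s+F_s\cdot\nabla$. This operator annihilates $\phi_{s,t}$, $\theta_s$ and $\rho_{s,t}$.

\emph{Step 1: short times.} Let $t\le1$. We have
\[
\E G(X_t)-G(\bar x_t)=\int_0^t\E\big[\big(\xi_s\cdot\nabla(G\circ\phi_{s,t})\big)(X_s)\big]ds .
\]
By~\eqref{eq:d1}, applied to $(t/k)\,\eta^i_s\cdot\nabla(G\circ\phi_{s,t})$, the integrand is $O(k/(tN))$. The vector $\gamma(t+\bar\theta+\Theta_t)-\gamma(t+\bar\theta)$ has mean and second moment $O(t/N)$. By Taylor's formula, the second expectation in the statement is thus also $G(\bar x_t)+O(k/N)$.

From now on $t\ge1$. The differential identities below hold until $\|\xi_s\|$ reaches $\delta$. The suprema over $[0,N^3]$ of all their terms have second moments bounded by powers of $N$. The identities therefore hold in expectation up to negligible errors, which we omit.

\emph{Step 2: the transverse directions.} Let $\tilde G(\vartheta)=G(\gamma(t+\vartheta)+\rho_{0,t}(0))$ and $R_s=G\circ\phi_{s,t}-\tilde G\circ\theta_s$. Since $\mathcal TR_s=0$ and $R_0(0)=0$,
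\begin{equation}\label{eq:trans}
\E G(X_t)-\E\tilde G(\theta_t(X_t))=\int_0^t\E\big[(\xi_s\cdot\nabla R_s)(X_s)\big]ds .
\end{equation}
The two arguments of $G$ in $R_s$ differ by $\rho_{s,t}-\rho_{0,t}(0)$. The chain rule and lemma~\ref{lem:iso}(b) give, for $1\le j\le3$,
\[
|\nabla^jR_s(x)|\le Ck^{j/2}e^{-c(t-s)}+Ck^{(j+1)/2}|\rho_{s,t}(x)-\rho_{0,t}(0)| .
\]
In particular these derivatives are $O(k^2e^{-c(t-s)})$. Moreover, on $\Omega_0$,
\[
\rho_{s,t}(X_s)-\rho_{0,t}(0)=\int_0^s\nabla\rho_{r,t}(X_r)\,\xi_r(X_r)\,dr,
\]
and the $L^2$ norm of this expression on $\Omega_0$ is at most $CN^{-1/2}e^{-c(t-s)}$. By~\eqref{eq:d1b}, applied to $\eta^i_s\cdot\nabla R_s$, the integrand of~\eqref{eq:trans} is bounded by
\[
\frac CN\Big(k+\frac{k^{3/2}}{\sqrt N}+\frac{k^2}N\Big)e^{-c(t-s)}\le\frac{Ck}Ne^{-c(t-s)} .
\]
So~\eqref{eq:trans} is $O(k/N)$. This ends the proof for an equilibrium, and we now suppose that $A$ is a cycle.

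\emph{Step 3: correctors.} Put $h^i_s=\nabla\theta_s\cdot\eta^i_s$ and
\[
g^i_s(x,z)=\int_s^\infty\E\big[h^i_r(\phi_{s,r}x,Z^i_r)\,\big|\,Z^i_s=z\big]dr .
\]
Every $x$-derivative of $h^i_r(\phi_{s,r}x,\cdot)$ is bounded, Lipschitz and centered for the law of $Z^i_r$. Its conditional expectation is therefore $O(1\wedge e^{-(r-s)/\tau}\E|z-Z^i_s|)$. It follows that $g^i_s$ and its $x$-derivatives are centered, bounded in $\|\cdot\|_*$, and have bounded $z$-derivatives. The backward Kolmogorov equation gives $(\mathcal T+\mathcal L_{p(i)})g^i_s=-h^i_s$. Set
\[
\ell_0=\frac1N\sum_ih^i_s(x,Z^i_s),\qquad\ell_1=\frac1N\sum_ig^i_s(x,Z^i_s).
\]
At $x=X_s$, the derivative of $\theta_s(X_s)$ is $\ell_0$, and the drift of $\ell_1$ is $-\ell_0+\xi_s\cdot\nabla\ell_1$.

Next let
\[
\sd_s(x)=\frac1N\sum_i\E\big[(h^i_sg^i_s)(x,Z^i_s)\big],\qquad
\sbb_s(x)=\frac1N\sum_i\E\big[(\eta^i_s\cdot\nabla g^i_s)(x,Z^i_s)\big].
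\]
These are integrals over a time lag $r\ge0$, like the functions in~\eqref{eq:coeff}. In both cases the integrands are $O(e^{-cr})$ in $C^2$. For $s\ge t_0$, corresponding integrands differ by $O(e^{Cr-s/\tau})$ in $C^2$. This follows from lemma~\ref{lem:iso}(c), from Gronwall's lemma for $\phi_{s,s+r}-\phi_r$, and from coupling each $Z^i$ with a stationary process driven by the same noise. Integrating the smaller of the two bounds, we find that $\sd_s-\sd$ and $\sbb_s-\sbb$ are $O(e^{-cs})$ in $C^2(\cD_s)$.

Let $\chi$ be a periodic primitive of $D-\sd\circ\gamma$. By what precedes and lemma~\ref{lem:iso}(b),
\[
\mathsf D_s(x)=\chi(s+\theta_s(x))+\int_s^\infty\big[\sd_r(\phi_{s,r}x)-\sd(\gamma(r+\theta_s(x)))\big]dr
\]
is bounded in $C^2(\cD_s)$. It satisfies $\mathcal T\mathsf D_s=D-\sd_s$. In the same way we obtain $\mathsf B_s$, bounded in $C^2(\cD_s)$, with $\mathcal T\mathsf B_s=b-\sbb_s$.

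\emph{Step 4: comparison with the heat equation.} Let $u(s,\vartheta)=\E\tilde G(\vartheta+\Theta_{t-s})$, so that $\partial_su=-(bu'+Du'')/N$. We have $\|\tilde G^{(j)}\|_\infty\le Ck^{j/2}$ for $j\le4$, and the same bounds hold for $u$. Lemma~\ref{lem:D} and the smoothing and spectral gap of the heat equation on the circle give in addition
\begin{equation}\label{eq:heat}
\Gamma(s):=\max_{1\le j\le4}\|u^{(j)}(s,\cdot)\|_\infty\le C\min\Big(k^2,\frac{N^2}{(t-s)^2}\Big),\qquad\int_0^t\Gamma(s)\,ds\le CkN .
\end{equation}
In the following formulas $u$ and its derivatives are evaluated at $(s,\theta_s(x))$, and then $x=X_s$. Consider
\[
\Xi_s=u+u'\ell_1+N^{-1}(u'\mathsf B_s+u''\mathsf D_s).
\]
In It\^o's formula the terms $\pm u'\ell_0$ cancel, and so do $\partial_su$ and $(bu'+Du'')/N$. The remaining drift is
\begin{multline*}
u''\Big(\ell_0\ell_1-\frac{\sd_s}N\Big)+u'\Big(\xi_s\cdot\nabla\ell_1-\frac{\sbb_s}N\Big)+(\partial_su')\,\ell_1\\
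+\frac1N\,\xi_s\cdot\nabla\big(u'\mathsf B_s+u''\mathsf D_s\big)+\frac1N\big((\partial_su')\mathsf B_s+(\partial_su'')\mathsf D_s\big).
\end{multline*}
We claim that each of these five terms has expectation $O(\Gamma(s)/N^2)$. The first one equals
\[
\frac1{N^2}\sum_{i\ne j}u''h^i_sg^j_s+\frac1{N^2}\sum_iu''\big(h^i_sg^i_s-\E[h^i_sg^i_s]\big),
\]
where the inner expectation is taken at fixed $x$. Each summand with $i\ne j$ has expectation $O(\Gamma/N^2)$ by~\eqref{eq:d2}. Each diagonal summand has expectation $O(\Gamma/N)$ by~\eqref{eq:d1}. The second term is handled identically. The third and fourth terms carry a factor $1/N$ and gain another one from~\eqref{eq:d1}. The fifth is pointwise $O(\Gamma/N^2)$. At most four derivatives of $u$ occur in these estimates, which proves the claim.

By~\eqref{eq:heat}, $|\E\Xi_t-\E\Xi_0|\le Ck/N$. At $s=0$ we have $\E[u'\ell_1]=0$, and at $s=t$ this expectation is $O(k/N)$ by~\eqref{eq:d1}. The last term of $\Xi_s$ is always $O(k/N)$. Thus $\E\tilde G(\theta_t(X_t))=u(0,\bar\theta)+O(k/N)$, which together with step 2 proves the proposition.
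\end{proof}

\subsection{The noise induces rare changes of attractor}\label{ssec:jumps}
For $v\in\R^N$ and $a\in\R^P$, let $|v|_N^2=N^{-1}\sum_iv_i^2$ and
\[
\bl(v,a)=\max_\beta\ \sup_\chi\Big|\frac1{N_\beta}\sum_{j:\,p(j)=\beta}\chi(v_j)-\E\chi(a_\beta+U^\beta_0)\Big|,
\]
where $\chi$ ranges over $1$-Lipschitz functions bounded by $1$. With $R=4(1+\max_\BB|x|+2\max_\beta\sigma_\beta)$ and a small $\delta_0>0$, we define
\[
\cC=\{v:|v|_N\le R\},\qquad E_l=\{v\in\cC:\ \bl(v,a)\le\delta_0\text{ for some }a\in A_l\}.
\]

\begin{lemma}\label{lem:wells}
If $\delta_0$ is small enough, the sets $E_l$ are disjoint, and all points of $E_l$ are admissible data for $A_l$, with common constants. There are $c_1,t_1>0$ such that
\[
\Pro_v(V_t\notin E_l)\le C(1+t)e^{-c_1N}\qquad(v\in E_l,\ t\ge t_1).
\]
For the data of theorem~\ref{thm:main}, $\Pro(V_t\notin E_1)\le C(1+t)e^{-cN}$ for $t\ge N$.
\end{lemma}
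\begin{proof}
Disjointness holds because the $A_l$ are disjoint and compact. Start from $v\in\cC$ with $\bl(v,a)\le\delta_0$ and $a\in A_l$. The Ornstein--Uhlenbeck semigroups preserve the class of test functions $\chi$ and the laws of the $U^\beta_0$. Hence $y_t=\bar x_t+e^{-\Lambda t}a$ satisfies $y_0=a$ and $|\dot y-F(y)|\le C\delta_0$. By estimate~\eqref{eq:tube} of appendix~\ref{app:iso}, it stays within $C\delta_0$ of $A_l$. This gives admissibility.

By lemmas~\ref{lem:iso}(a) and~\ref{lem:conc}, for large $t$ we have $\dist(X_t,A_l)\le\delta_0/2$, except with probability $C(1+t)e^{-cN}$. Write $Z^i_t=O^i_t+e^{-t/\tau_{p(i)}}(V^i_0-O^i_0)$, where the $O^i$ are independent and stationary. By Sanov's theorem and Gaussian concentration, $\bl(O_t,0)\le\delta_0/4$ and $|O_0|_N,|O_t|_N\le2\max\sigma_\beta$, except with probability $Ce^{-cN}$. The remaining term $e^{-t/\tau}|V_0-O_0|_N$ is as small as we wish for $t\ge t_1$ if $V_0\in\cC$. For the data of the theorem and $t\ge N$, it is small except with probability $Ce^{-cN}$, by Markov's inequality.
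\end{proof}

Let $\mathcal P_T$ be the transition kernel of the network over time $T$. The next lemma, proved in appendix~\ref{app:minor}, is the only place where the density of the basins is used.

\begin{lemma}\label{lem:minor}
Let $\varepsilon>0$, and fix $T$ large enough. For large $N$ there are probability measures $\pi_l$ on $E_l$ and a measurable map $l(\cdot):\cC\to\{1,\dots,m\}$, equal to $l$ on $E_l$, such that for all $v\in\cC$ and all $j$,
\[
\mathcal P_T(v,\cdot)\ge2e^{-\varepsilon N}\pi_{l(v)},\qquad\mathcal P_T(v,\cdot)\ge e^{-CN}\pi_j .
\]
\end{lemma}

The jump rates may have very different orders of magnitude. We therefore need a bound on finite chains that does not depend on the rates. It is proved in appendix~\ref{app:chain}. Matrices carry the operator norm associated with the supremum norm.

\begin{lemma}\label{lem:chain}
Every Markov generator $Q$ on $m$ states satisfies $\int_0^\infty\|Qe^{tQ}\|dt\le C_m$, where $C_m$ depends only on $m$.
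\end{lemma}

We now take $\varepsilon=c_1/20$, and $T\ge t_1$ as in lemma~\ref{lem:minor} with $e^{-T/\tau}\le1/4$.

\begin{proposition}\label{prop:chain}
There is a generator $Q$, independent of the initial laws, with $e^{-CN}\le q_{lj}\le e^{-cN}$ for $l\ne j$, such that for the data of theorem~\ref{thm:main},
\[
|\Pro(V_t\in E_l)-\Pro(L_t=l)|\le e^{-cN}\qquad\text{for all }l\text{ and all }t\in T\mathbb N,\ t\ge N .
\]
\end{proposition}
\begin{proof}
Let $\kappa=e^{-\varepsilon N}$. We realize the chain $(V_{nT})$ by splitting. At each visit to a point $v\in\cC$ we toss a coin with success probability $\kappa$. On success the next state is drawn from $\pi_{l(v)}$, and the next grid time is a \emph{regeneration} with label $l(v)$. On failure we use the residual kernel $(\mathcal P_T-\kappa\pi_{l(v)})/(1-\kappa)$.

Start from a point of $E_l$. Let $\varsigma$ be the time of the next regeneration and $l'$ its label. We have $\E_v|V_T|_N\le(|v|_N+R)/4$, which is at most $|v|_N/2$ outside $\cC$. The times between visits to $\cC$ thus have uniformly geometric tails. Summing over the successive tosses gives
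\[
\|\varsigma\|_{L^2}\le C\sum_{n\ge0}(1-\kappa)^{n/2}\le C/\kappa .
\]
Let $\cB$ be the event that the chain is outside $E_l$ at some grid time in $[0,\varsigma]$. Off $\cB$ we have $l'=l$. By lemma~\ref{lem:wells}, $\Pro(\cB)\le C/(\kappa n)+Cn^2e^{-c_1N}$ for every $n\geq 1$, and so $\Pro(\cB)\le C\kappa^{-1}e^{-c_1N/3}$. Define
\begin{equation}\label{eq:rates}
q_{lj}=\Pro_{\pi_l}(l'=j)\big/\E_{\pi_l}\varsigma\qquad(j\ne l).
\end{equation}
Then $\|Q\|\le C\kappa^{-1}e^{-c_1N/3}$. By the choice of $\varepsilon$ and the Cauchy--Schwarz inequality, uniformly over starting points in the sets $E_l$,
\begin{equation}\label{eq:small}
\E[\varsigma\mathbf 1_\cB]+\|Q\|\,\E\varsigma^2\le e^{-cN}.
\end{equation}
Since $\mathcal P_T-\kappa\pi_{l(v)}\ge\mathcal P_T/2$, a failure leading to $E_j$ and followed by a success has probability at least $\kappa e^{-CN}/2$. This gives the lower bound on $q_{lj}$.

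For the data of the theorem, we start tossing at the first grid time $s_{-1}\ge N$. At that time the network is in $E_1$, except with probability $e^{-cN}$. Let $s_0<s_1<\cdots$ be the regenerations and $l_0,l_1,\dots$ their labels. Let $\nu$ be defined by $s_{\nu-1}\le t<s_\nu$. We decompose according to the time and label at the start of this cycle. The probability that the event $\cB$ occurs for this cycle is then at most
\[
Ce^{-cN}+\sum_l\sum_{n\ge0}\Pro_{\pi_l}(\varsigma>nT,\ \cB)\le Ce^{-cN},
\]
by~\eqref{eq:small}. Hence $V_t\in E_{l_\nu}$ except with probability $Ce^{-cN}$. It remains to compare the laws of $l_\nu$ and $L_t$.

Let $f\in[0,1]^m$, $u(s)=e^{(t-s)_+Q}f$ and $\psi(s)=\mathbf 1_{s\le t}\,Qu(s)$. Then $u'=-\psi$ almost everywhere, and $u_{l_\nu}(s_\nu)=f_{l_\nu}$. By lemma~\ref{lem:chain}, $\int_0^\infty|\psi|\le C$ and the total variation of $\psi$ is at most $C\|Q\|$. Consequently
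\begin{equation}\label{eq:sums}
\sum_{s\in T\mathbb N}|\psi(s)|\le C,\qquad\sum_{s\in T\mathbb N}|\psi(s+r)-\psi(s)|\le C(1+r)\|Q\| .
\end{equation}
Given $(s_n,l_n)=(s,l)$ with $s\le t$, formula~\eqref{eq:rates} shows that the mean increment of $u_{l_n}(s_n)$ is
\[
\E_{\pi_l}\big[u_{l'}(s+\varsigma)-u_l(s)\big]=\E_{\pi_l}\int_0^\varsigma\big[\psi_l(s)-\psi_{l'}(s+r)\big]dr .
\]
The integrand is at most $|\psi(s+r)-\psi(s)|+2\,\mathbf 1_\cB|\psi(s)|$ in absolute value. Each pair $(s,l)$ occurs at most once. Summing over all pairs and using \eqref{eq:sums} and~\eqref{eq:small}, we get $|\E f_{l_\nu}-\E u_{l_0}(s_0)|\le Ce^{-cN}$. Finally
\[
|\E u_{l_0}(s_0)-u_1(0)|\le\Pro(l_0\ne1)+\E\big[1\wedge\|Q\|s_0\big]\le Ce^{-cN},
\]
and $u_1(0)=\E f_{L_t}$.
\end{proof}

\section{Back to the neurons}\label{sec:back}
We now assemble these estimates and compare the result with the classical mean field limit.

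\subsection{Proof of theorem~\ref{thm:main}}
Part (iii) is contained in lemma~\ref{lem:D} and proposition~\ref{prop:chain}. Parts (i) and (ii) are trivial at $t=0$.

Let $0<t\le N^3$. By our choice of time origin $\bar\theta=0$. Except with probability $CN^3e^{-cN}$ the chain $L$ has not jumped, and then $\bar x_t+\Delta_t=\gamma_1(t+\Theta_t)+\rho_{0,t}(0)$. For a measurable $\chi:\R^K\to[-1,1]$, let
\[
G(x)=\E\chi\big((x_{p(i)}+Z^i_t)_{i\in K}\big).
\]
Differentiating the Gaussian density of $\zeta$ along directions of length $O(\sqrt{k/(t\wedge1)})$ gives $\|\nabla^jG\|_\infty\le C(k/(t\wedge1))^{j/2}$, where $k=|K|$. Propositions~\ref{prop:dec} and~\ref{prop:phase} yield
\[
\E\chi(V^K_t)=\E G(X_t)+O(k/N)=\E G(\bar x_t+\Delta_t)+O(k/N).
\]
The last expectation is $\E\chi(\hat V^K_t)$, which proves (i). For (ii), recall that $V^i_t-\bar V^i_t=X^\alpha_t-\bar x^\alpha_t$ when $p(i)=\alpha$. We apply proposition~\ref{prop:phase}, with $k=1$, to a constant multiple of $G_0(x)=|x_\alpha-\bar x^\alpha_t|^2$, truncated smoothly outside a large ball.

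Now let $t>N^3$, and pick $s\in T\mathbb N$ with $N^2\le t-s\le2N^2$. Let $\mathbf a_l$ be a random point of $A_l$ with uniform phase. Let $\Pi_l$ be the law of $(\mathbf a_l^{p(i)}+\sigma_{p(i)}\zeta^*_i)_{i\in K}$, with $\zeta^*$ independent of $\mathbf a_l$. Given $V_s=v\in E_l$, we restart the network from the admissible point $v$ and apply the same two propositions over the time $t-s$. After this time $\rho_{0,t-s}(0)$ and the memory of $v$ in $Z$ are $O(e^{-cN})$. On a cycle, the phase $\Theta_{t-s}$ is within $Ce^{-cN}$ of the uniform law. The conditional law of $V^K_t$ is thus within $Ck/N$ of $\Pi_l$. By proposition~\ref{prop:chain}, the law of $V^K_t$ is within $Ck/N$ of $\sum_l\Pro(L_s=l)\Pi_l$.

The law of $\hat V^K_t$ is within $Ce^{-cN}$ of the same mixture. Indeed $L$ is constant on $[s,t]$ with overwhelming probability, the phase becomes uniform on this interval, and $\bar x_t-\gamma_1(t)$ is exponentially small. This proves (i).

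Finally, $X_t$ differs from the restarted collective variable by $e^{-\Lambda(t-s)}X_s$. The same argument therefore shows that $\E G_0(X_t)$ and $\E G_0(\bar x_t+\Delta_t)$ are both within $C/N$ of $\sum_l\Pro(L_s=l)\,\E G_0(\mathbf a_l)$. This proves (ii).\hfill$\square$

\subsection{Oscillations limit the validity of the classical limit}
The theorem determines the error made by omitting the correction. We write $\asymp$ for equality up to constant factors independent of $N$, $k$ and $t$.

\begin{corollary}\label{cor:exact}
Assume {\rm(H1)} and {\rm(H2)}, and that $A_1$ is a cycle. There is $t_*$ such that, for large $N$, for all $t\ge t_*$ and for every set $K$ with $k\ge1$ neurons in each population,
\[
\dtv(V^K_t,\bar V^K_t)\asymp\min\Big(1,\frac{kt}N\Big),\qquad\max_i\E|V^i_t-\bar V^i_t|^2\asymp\min\Big(1,\frac tN\Big).
\]
Moreover $\liminf_{N\to\infty}\sup_{t\ge0}\max_i|\E V^i_t-\mu_{p(i)}(t)|>0$.
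\end{corollary}
\begin{proof}
The shift is bounded, and it satisfies
\begin{equation}\label{eq:shift}
|\E\Delta_t|+\E|\Delta_t|^2\le Ct/N,\qquad\Pro\big(|\Delta_t|^2\ge c\min(1,t/N)\big)\ge c .
\end{equation}
The first bound follows from Taylor's formula for $t\le N$ and is trivial afterwards. For $t\le N^3$, the second holds because $\Theta_t$ has a density at most $C\max(1,\sqrt{N/t})$ on the circle. For $t>N^3$ it holds because the law of $Y_t$ is close to a mixture of the laws of the $\mathbf a_l$. The mean square estimate now follows from part (ii) of the theorem, for $t_*$ large. The upper bound in total variation follows from part (i) and Taylor's formula for the function $G$ of the previous proof.

For the lower bound, take $\chi(v)=\exp(-k|\mathsf m(v)-\mu(t)|^2)$, where $\mathsf m(v)\in\R^P$ collects the population averages of $v\in\R^K$. The vector $\sqrt k(\mathsf m(\bar V^K_t)-\mu(t))$ is centered Gaussian with variances $\sigma_\alpha^2$, up to an error $O(e^{-t/\tau})$ in $L^2$. Hence
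\[
\E\chi(\bar V^K_t)-\E\chi(\hat V^K_t)=\Phi_t(0)-\E\Phi_t(\sqrt k\Delta_t),
\]
where $\Phi_t$ is within $Ce^{-t/\tau}$ in $C^2$ of a fixed centered Gaussian function $\Phi$. We have $\Phi(0)-\Phi(x)\ge c\min(1,|x|^2)$. By~\eqref{eq:shift}, and Taylor's formula for $\Phi_t-\Phi$, the difference above is at least $(c-Ce^{-t/\tau})\min(1,kt/N)$. For $t_*$ large and $k\le N/t_*$, this exceeds twice the error in part (i). For larger $k$ we pass to a subset of $K$ with $\lfloor N/t_*\rfloor$ neurons per population.

Finally, second moments are bounded uniformly in time. Part (i) and the Cauchy--Schwarz inequality thus give $\E V^i_t-\mu_{p(i)}(t)=\E\Delta^{p(i)}_t+O(N^{-1/2})$. For $t\in[N^2,N^2+T_1]$ we have $\E\Delta_t=\E\mathbf a_1-\gamma_1(t)+o(1)$, and $\gamma_1$ is not constant.
\end{proof}

\subsection{A two-population example}\label{ssec:example}
Consider the network of~\cite[section 2.2]{THF}, with
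\[
\tau_1=\tau_2=1,\qquad\lambda_1=\lambda_2=\lambda,\qquad J=J_0\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad I=(0,-J_0).
\]
Both sigmoids equal the standard Gaussian distribution function evaluated at $gx$, with $g>0$. Then $\mathsf s=f_1-1/2$ is odd, increasing and strictly concave on $\R_+$, with $\mathsf s'''(0)<0$. The reduced equation reads
\[
\dot x=-x+J_0(\mathsf s(x)-\mathsf s(y)),\qquad\dot y=-y+J_0(\mathsf s(x)+\mathsf s(y)).
\]
The eigenvalues at the origin are $-1+J_0\mathsf s'(0)(1\pm\mathbf i)$. When $J_0\mathsf s'(0)=1$, the first Lyapunov coefficient~\cite[section 3.4]{GH} is $J_0\mathsf s'''(0)/8<0$, so the Hopf bifurcation is supercritical. At the same parameter value, the proper function $\int_0^x\mathsf s+\int_0^y\mathsf s$ has derivative
\[
\mathsf s(x)(J_0\mathsf s(x)-x)+\mathsf s(y)(J_0\mathsf s(y)-y)
\]
along trajectories, which is negative away from the origin. For slightly larger $J_0$, all trajectories therefore enter the neighborhood in which the Hopf theorem applies. A linearly stable cycle then attracts every point except the origin.

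Thus (H1) holds with $m=1$, and (H2) holds for Gaussian initial laws with variance $\lambda^2/2$ and $\mu(0)\ne0$. By the last assertion of corollary~\ref{cor:exact}, no coupling of this network with its mean field limit satisfies the uniform bound $C/\sqrt N$ of~\cite{THF}. The proof given there arrives at an inequality of the form $M_t\le K\int_0^te^{-(t-s)/\tau}M_s\,ds+C/\sqrt N$, where $K$ measures the coupling strength. This implies a uniform bound only when $K\tau<1$. The finite-time statements of~\cite{THF} are not affected.

\subsection{The rate cannot be improved}
Inhibition creates negative correlations, which no common shift can reproduce.

\begin{proposition}\label{prop:sharp}
Suppose that $V^i_0=v_{p(i)}$ is deterministic and that $J_{\alpha\alpha}S'_\alpha(v_\alpha)<0$ for some $\alpha$. There are $t,c>0$ such that, for every set $K$ of $k$ neurons of population $\alpha$ and every real random variable $\Delta$ independent of $\bar V$,
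\[
\dtv\big(V^K_t,(\bar V^i_t+\Delta)_{i\in K}\big)\ge ck/N .
\]
\end{proposition}
\begin{proof}
Let $t\le1$. In the notation of~\eqref{eq:bridge}, put $\Sigma=\sigma_\alpha(t)k^{-1/2}\sum_{i\in K}\zeta_i$ and $\epsilon=\sqrt k(X^\alpha_t-\bar x^\alpha_t)$. Then $k^{-1/2}\sum_{i\in K}(V^i_t-\mu_\alpha(t))=\Sigma+\epsilon$. The fields in~\eqref{eq:X} are globally Lipschitz, and $\E|\xi_s(\bar x_s)|^2\le Cs/N$. Gronwall's lemma gives $\E\epsilon^2\le Ckt^3/N$, $|\partial_{\zeta_i}X_t|\le Ct^{3/2}/N$ and
\[
\partial_{\zeta_i}X^\alpha_t=\frac{J_{\alpha\alpha}}{N_\alpha}\int_0^tS'_\alpha(V^i_s)\,a_\alpha(s)\,ds+O(t^{5/2}/N).
\]
We have $\int_0^ta_\alpha\ge ct^{3/2}$ and $\E S'_\alpha(V^i_s)=S'_\alpha(v_\alpha)+O(\sqrt t)$. For small $t$, Gaussian integration by parts thus yields
\[
\E[\epsilon\Sigma]=\sigma_\alpha(t)\sum_{i\in K}\E\,\partial_{\zeta_i}X^\alpha_t\le-ckt^2/N .
\]
The variable $\sin\Sigma-\Sigma$ is a centered function of $(\zeta_i)_{i\in K}$ with $L^2$ norm $O(t^{3/2})$. The Poincar\'e inequality in these variables gives $|\E[\epsilon(\sin\Sigma-\Sigma)]|\le Ckt^3/N$. Therefore
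\[
\E\cos(\Sigma+\epsilon)\ge\E\cos\Sigma-\E[\epsilon\sin\Sigma]-\tfrac12\E\epsilon^2\ge\E\cos\Sigma+(ct^2-Ct^3)k/N .
\]
For the shifted mean field neurons, the same observable has expectation $\E\cos\Sigma\;\E\cos(\sqrt k\Delta)\le\E\cos\Sigma$. It remains to fix a small $t$.
\end{proof}

For a single inhibitory population with $S'>0$ we have $F'\le-1/\tau$, so (H1) and (H2) hold. The order $k/N$ in theorem~\ref{thm:main} is therefore optimal over the whole range $1\le k\le N$.

\section{Discussion}\label{sec:discussion}
Under (H1) and (H2), the long-time failure of the mean field limit is carried, up to an error of order $k/N$, by two random quantities: the attractor that the network occupies and its phase on that attractor.

\subsection{Finite-size effects on collective rhythms}
By corollary~\ref{cor:exact}, an observer who records $k$ neurons per population of an oscillating network departs from the deterministic prediction at a time of order $N/k$. The rhythm itself does not fade. Trial averages lose their oscillation because the phases of different trials spread, at the rate given by~\eqref{eq:coeff}. This is consistent with the simulations of~\cite{THF}, where the phase appeared to be the same in all realizations, since they used $N=10^4$ and times below $100$.

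\subsection{Perspectives}
Theorem~\ref{thm:main} concerns the law at one time, uniformly in that time, and not the law of entire trajectories. When there are several attractors, the rates~\eqref{eq:rates} are defined through the finite network, and we have only bounded them between two exponentials. Their exact asymptotics would require a large deviation analysis. Time-dependent inputs, nonhyperbolic attractors, invariant tori and strange attractors are not covered. Finally, the decomposition $V=X+Z$ uses the linearity of the intrinsic dynamics. Extending the estimate to nonlinear neurons, such as those of~\cite{LP}, would require a substitute for the Gaussian resampling of section~\ref{sec:influence}.

\appendix
\section{Proof of lemma~\ref{lem:iso}}\label{app:iso}
We first show the following. For every compact subset $\cK$ of the basin, there is a compact subset $\cK'$ of the basin such that, if $\dot y=F(y)+w$, $y_s\in\cK$ and $\sup|w|$ is small enough, then $y$ stays in $\cK'$ and
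\begin{equation}\label{eq:tube}
\dist(y_t,A)\le Ce^{-c(t-s)}\dist(y_s,A)+C\int_s^te^{-c(t-r)}|w(r)|\,dr .
\end{equation}
Enlarge $\cK$ so that it is forward invariant and contains the $r_0$-neighborhood of $A$, for some $r_0>0$. Choose $h$ such that $\phi_h$ at least halves the distance to $A$ on $\cK$ and maps $\cK$ into the $r_0/2$-neighborhood of $A$. By Gronwall's lemma, $|y_{s+r}-\phi_r(y_s)|\le C\int_s^{s+r}|w|$ for $r\le h$. Iterating over intervals of length $h$ proves the claim.

Let $\cK_1$ be a compact neighborhood of $\cK_0$ in the basin. Let $\mathcal O$ be an open neighborhood of $\cK_1'$, relatively compact in the basin. Set
\[
\cD_s=\phi_{s,t_0}^{-1}(\mathcal O)\quad(s\le t_0),\qquad\cD_s=\bigcup_{t_0\le r\le s}\phi_{r,s}(\mathcal O)\quad(s\ge t_0).
\]
For $t_0$ large, $F_t-F$ is a small perturbation after time $t_0$. The sets $\cD_s$, $s\ge t_0$, then lie in a fixed compact subset of the basin. In the situation of (a), Gronwall's lemma shows that $\phi_{s,t_0}(y_s)$ is within $C\delta$ of $\bar x_{t_0}$ for $s\le t_0$, so it lies in $\cK_1$ if $\delta$ is small. After time $t_0$ we apply~\eqref{eq:tube}. This proves (a).

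For (b) and (c), let $s\ge t_0$. We work on a compact subset $\cK_2$ of the basin that contains a fixed neighborhood of all the $\cD_s$, $s\geq t_0$. For $t_0$ large, trajectories of $F_t$ issued from $\cK_2$ stay in $\cK_2'$, where $\sup_r|\nabla\phi_r|\le C_0$. Given $\varepsilon>0$, choose $h$ with $C_0+1\le e^{\varepsilon h}$. Since $F_t\to F$, we have $|\nabla\phi_{r,r+h}|\le C_0+1$ on $\cK_2'$ for all large $r$. Along these trajectories the linearized flow between any two times $r\le t$ is therefore at most $C_\varepsilon e^{\varepsilon(t-r)}$. Higher derivatives solve the linearized equation with sources that are polynomial in lower derivatives. By induction, every derivative of $\phi_{s,t}$ on $\cK_2$ grows more slowly than any exponential in $t-s$. The same holds for $\phi_t$.

If $A$ is a cycle, define
\[
\theta_s(x)=\lim_{t\to\infty}\big(\theta(\phi_{s,t}x)-t\big)=\theta(x)-s+\int_s^\infty\big(\nabla\theta\cdot(F_t-F)\big)(\phi_{s,t}x)\,dt .
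\]
Invariance is clear from the first expression. The second can be differentiated any number of times, which gives (c).

By (c) and~\eqref{eq:tube}, $|\rho_{s,t}|\le Ce^{-c(t-s)}$ on $\cK_2$. For an equilibrium this is~\eqref{eq:tube} itself. The derivatives of $\rho_{s,t}$ grow subexponentially. The interpolation inequality
\[
\|\rho\|_{C^r}\le C\|\rho\|_{C^0}^{1/(r+1)}\|\rho\|_{C^{r+1}}^{r/(r+1)},
\]
applied on balls of fixed radius, gives exponential decay in $C^r(\cD_s)$. The derivatives of $\phi_{s,t}=\gamma(t+\theta_s)+\rho_{s,t}$ are then bounded. For $s<t_0$ we compose with $\phi_{s,t_0}$.\hfill$\square$

\section{Proof of lemma~\ref{lem:minor}}\label{app:minor}
Start the network from $v\in\cC$. We first steer the collective variable to an attractor with a small control, and then bound the cost of this control by Girsanov's theorem.

\emph{A cheap path.} Let $\varepsilon'>0$. We claim that for every large $T$, uniformly in $v$ and $N$, there are a label $l=l(v)$ and a Lipschitz path $y$ from $y_0=0$ to $y_T=\gamma_l(0)$ such that $u_t=\dot y_t-F_t(y_t)$ satisfies
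\[
\sup|u|+\int_0^T|u_t|^2dt\le\varepsilon' .
\]
Follow $\bar x$ until a large time $t_2$. After that time, compensating for $F_t-F$ costs $O(e^{-t_2/\tau})$, so we may work with $F$. By (H1), for any $r_0>0$ there is a finite set of points of the basins that is $r_0$-dense in $\BB$. Pick the first of them within $r_0$ of $\bar x_{t_2}$, and move onto its trajectory in unit time by linear interpolation, with a control $O(r_0)$. If $v\in E_l$ we skip this move, because $\bar x_{t_2}$ already lies in a fixed compact subset of the basin of $A_l$. After a bounded time the trajectory is within $r_0$ of an attractor $A_l$, and a second move of the same kind brings it onto $A_l$. On a cycle we finally adjust the phase by traveling at speed $1+O(1/T)$, which costs $O(1/T)$. This proves the claim.

\emph{The cost of the path.} In the rest of this appendix, $C$ does not depend on $T\ge1$. Let $\mathbf g$ be the product of the centered Gaussian laws of variances $\sigma^2_{p(i)}$, and
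\[
\mathcal G=\{z\in\R^N:\ |z|_N\le2\max\sigma_\beta,\ \bl(z,0)\le e^{-T/\tau}\}.
\]
For large $N$, $\mathbf g(\mathcal G)\ge1/2$. Let $\pi_l$ be $\mathbf g(\cdot\,|\,\mathcal G)$ translated by $(\gamma_l^{p(i)}(0))_i$. For large $T$ it is carried by $E_l$. On $\mathcal G$, the Gaussian law of $Z_T$ has density at least $\exp(-CNe^{-T/\tau})$ with respect to $\mathbf g$.

Put $w_t=\xi_t(y_t)-u_t$ and $\mathcal M=\sum_i\int\lambda_{p(i)}^{-1}w^{p(i)}_t\,dB^i_t$. The integrand is bounded. By Girsanov's theorem, after weighting by $\exp(\mathcal M_T-\frac12\langle\mathcal M\rangle_T)$, the process $(y^{p(i)}+Z^i)_i$ has the law of the network on $[0,T]$. Let $\E^z$ denote expectation given $Z_T=z\in\mathcal G$. By Jensen's inequality, it suffices to bound $\E^z[\mathcal M_T-\frac12\langle\mathcal M\rangle_T]$ from below.

Under $\E^z$ the $Z^i$ are independent. For $p(i)=\alpha$, the variable $Z^i_s$ is Gaussian, with mean and variance
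\[
e^{-s/\tau_\alpha}v_i+e^{-(T-s)/\tau_\alpha}\frac{\sigma_\alpha(s)^2}{\sigma_\alpha(T)^2}\big(z_i-e^{-T/\tau_\alpha}v_i\big),\qquad\frac{\sigma_\alpha(s)^2\sigma_\alpha(T-s)^2}{\sigma_\alpha(T)^2}.
\]
For $s\le T/2$ this law is close to the unconditioned one. For $s\ge T/2$ it is close to the law of an Ornstein--Uhlenbeck process run from $z_i$ for a time $T-s$. In both cases the Wasserstein distance, averaged over $i$, is $O(e^{-T/(2\tau)})$. In the second case we also use $\bl(z,0)\le e^{-T/\tau}$ and $F_s-F=O(e^{-T/(2\tau)})$. We conclude that $|\E^z\xi_s(y_s)|\le Ce^{-T/(2\tau)}$ for all $s\le T$. By independence,
\[
\bar w(s):=(\E^z|w_s|^2)^{1/2}\le|u_s|+Ce^{-T/(2\tau)}+CN^{-1/2}.
\]

Under $\E^z$, the process $B^i$ is a Brownian motion plus the integral of the bridge drift
\[
\nu^i_s=\lambda_\alpha e^{-(T-s)/\tau_\alpha}\big(z_i-e^{-(T-s)/\tau_\alpha}Z^i_s\big)\big/\sigma_\alpha(T-s)^2 .
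\]
This drift has mean $\lambda_\alpha e^{-(T-s)/\tau_\alpha}(z_i-e^{-T/\tau_\alpha}v_i)/\sigma_\alpha(T)^2$ and variance at most $\lambda_\alpha^2e^{-4(T-s)/\tau_\alpha}/\sigma_\alpha(T-s)^2$. Hence $N^{-1}\sum_i|\nu^i_s|$ has conditional $L^2$ norm at most $Ce^{-(T-s)/\tau}(1+(T-s)^{-1/2})$, whose integral is bounded. It follows that
\begin{align*}
\E^z\big[\mathcal M_T-\tfrac12\langle\mathcal M\rangle_T\big]&\ge-CN\Big(\sup_s\bar w(s)+\int_0^T\bar w(s)^2ds\Big)\\
&\ge-CN\big(\varepsilon'+Te^{-T/(2\tau)}+TN^{-1/2}\big).
\end{align*}
Choosing $\varepsilon'$ small, then $T$ large, then $N$ large gives the first inequality of the lemma. For the second, take the straight path from $0$ to $\gamma_j(0)$. Its control is bounded, and the same computation gives a cost $e^{-C_TN}$.\hfill$\square$

\section{Proof of lemma~\ref{lem:chain}}\label{app:chain}
We may assume that $m\ge2$. By the theorem of Dmitriev and Dynkin~\cite{DD} (see also~\cite{Davies}), the nonzero eigenvalues of a Markov generator on $m$ states satisfy $|\arg z|\ge\pi/2+\pi/m$. Let $z_1,\dots,z_m$ be the eigenvalues of $Q$, and let $\mathcal S=\{z\ne0:|\arg z|\le\pi/2+\pi/(2m)\}$. On $\mathcal S$ we then have $|\det(z-Q)|\ge c_m\prod_j(|z|+|z_j|)$.

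Write $r(z)=z(z-Q)^{-1}=\Pi(z)/\det(z-Q)$, where $\Pi$ is a matrix polynomial of degree at most $m$. For $x>0$ the matrix $r(x)$ is stochastic, so $\|\Pi(x)\|\le\prod_j(|z|+|z_j|)$ for $0\le x\le|z|$. By scaling and the equivalence of norms on polynomials of degree at most $m$, $\|\Pi(z)\|$ obeys the same bound up to a factor $C_m$. Thus $\|r\|\le C_m$ on $\mathcal S$, and $r$ has no pole at $0$.

Along a ray of $\mathcal S$, the real and imaginary parts of the entries of $r$ are rational functions of degree at most $2m$. They have at most $4m$ intervals of monotonicity. Hence $\int\|r'(z)\|\,|dz|\le C_m$ on each ray. For $w\in\mathcal S$,
\[
r(w/t)-r(1/t)=\log w\int_0^1(w^s/t)\,r'(w^s/t)\,ds,
\]
and therefore $\int_0^\infty\|r(w/t)-r(1/t)\|\,dt/t\le C_m|\log w|$. By Cauchy's formula, and because $\int_{\partial\mathcal S}e^wdw=0$,
\[
tQe^{tQ}=\frac1{2\pi\mathbf i}\int_{\partial\mathcal S}e^w\big[r(w/t)-r(1/t)\big]dw .
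\]
Integrating the norm against $dt/t$ gives the bound $C_m\int_{\partial\mathcal S}|e^w|\,|\log w|\,|dw|$, which is finite and depends only on $m$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AL} M.~Arnese and D.~Lacker, \emph{Sharp propagation of chaos for mean field Langevin dynamics, control, and games}, arXiv:2603.10988.
\bibitem{AN} K.~B. Athreya and P.~Ney, \emph{A new approach to the limit theory of recurrent Markov chains}, Trans. Amer. Math. Soc., 245 (1978).
\bibitem{Banerjee} S.~Banerjee, \emph{Metastability and sharp propagation-of-chaos thresholds for mean-field interacting diffusions on the circle}, arXiv:2610.08755.
\bibitem{BAZ} G.~Ben Arous and O.~Zeitouni, \emph{Increasing propagation of chaos for mean field models}, Ann. Inst. H. Poincar\'e Probab. Statist., 35 (1999).
\bibitem{Berglund} N.~Berglund, \emph{Reducing metastable continuous-space Markov chains to Markov chains on a finite set}, arXiv:2303.12624.
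\bibitem{BD} A.~Bernou and M.~Duerinckx, \emph{Uniform-in-time estimates on corrections to mean field for interacting Brownian particles}, arXiv:2405.19306.
\bibitem{BGP} L.~Bertini, G.~Giacomin, and C.~Poquet, \emph{Synchronization and random long time dynamics for mean-field plane rotators}, Probab. Theory Related Fields, 160 (2014).
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CC} S.~Chan-Ashing and Q.~Cormier, \emph{Metastable confinement of particle systems near linearly stable McKean--Vlasov equilibria}, arXiv:2610.13655.
\bibitem{Davies} E.~B. Davies, \emph{Embeddable Markov matrices}, Electron. J. Probab., 15 (2010).
\bibitem{DT} F.~Delarue and A.~Tse, \emph{Uniform in time weak propagation of chaos on the torus}, arXiv:2104.14973.
\bibitem{DD} N.~Dmitriev and E.~Dynkin, \emph{On characteristic roots of stochastic matrices}, Izv. Akad. Nauk SSSR Ser. Mat., 10 (1946).
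\bibitem{Duerinckx} M.~Duerinckx, \emph{On the size of chaos via Glauber calculus in the classical mean-field dynamics}, Comm. Math. Phys., 382 (2021).
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.
\bibitem{GPS} G.~Giacomin, C.~Poquet, and A.~Shapira, \emph{Small noise and long time phase diffusion in stochastic limit cycle oscillators}, J. Differential Equations, 264 (2018).
\bibitem{Guck} J.~Guckenheimer, \emph{Isochrons and phaseless sets}, J. Math. Biol., 1 (1975).
\bibitem{GH} J.~Guckenheimer and P.~Holmes, \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}, Springer, 1983.
\bibitem{HPS} M.~W. Hirsch, C.~C. Pugh, and M.~Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583, Springer, 1977.
\bibitem{JKL} J.~Jalowy, Z.~Kabluchko, and M.~L\"owe, \emph{Propagation of chaos and residual dependence in Gibbs measures on finite sets}, arXiv:2410.08004.
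\bibitem{Lacker} D.~Lacker, \emph{Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions}, Probab. Math. Phys., 4 (2023).
\bibitem{LLF} D.~Lacker and L.~Le Flem, \emph{Sharp uniform-in-time propagation of chaos}, Probab. Theory Related Fields, 187 (2023).
\bibitem{LP} E.~Lu\c{c}on and C.~Poquet, \emph{Periodicity and longtime diffusion for mean field systems in $\R^d$}, arXiv:2107.02473.
\bibitem{Monmarche} P.~Monmarch\'e, \emph{Long-time propagation of chaos and exit times for metastable mean-field particle systems}, preprint, 2025.
\bibitem{Nummelin} E.~Nummelin, \emph{A splitting technique for Harris recurrent Markov chains}, Z. Wahrsch. Verw. Gebiete, 43 (1978).
\bibitem{PSV} G.~C. Papanicolaou, D.~Stroock, and S.~R.~S. Varadhan, \emph{Martingale approach to some limit theorems}, in Papers from the Duke Turbulence Conference, Duke University, 1977.
\bibitem{Sznitman} A.-S. Sznitman, \emph{Topics in propagation of chaos}, in \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, Lecture Notes in Math. 1464, Springer, 1991.
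\bibitem{Touboul} J.~Touboul, \emph{Mean-field equations for stochastic firing-rate neural fields with delays: derivation and noise-induced transitions}, Phys. D, 241 (2012); arXiv:1108.2407.
\bibitem{THF} J.~Touboul, G.~Hermann, and O.~Faugeras, \emph{Noise-induced behaviors in neural mean field dynamics}, SIAM J. Appl. Dyn. Syst., 11 (2012); arXiv:1104.5425.
\bibitem{WC} H.~R. Wilson and J.~D. Cowan, \emph{Excitatory and inhibitory interactions in localized populations of model neurons}, Biophys. J., 12 (1972).
\end{thebibliography}

\end{document}
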